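# Optimal Regret Bounds for Pairwise Order-Preserving Surrogate Losses in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Calauzènes, Usunier and Gallinari bounded the regret of a scoring function, for measures like the Discounted Cumulative Gain (DCG), by a constant times the square root of its regret for the pairwise logistic or exponential loss. We determine the best constant. We obtain it exactly for every convex discount and every discount with a cutoff in the first half of the list. For an arbitrary discount, we obtain the exact best constant valid for all list sizes. For the DCG, a constant that grows at least like $\sqrt n/\log^2 n$ with the number $n$ of items is replaced by $0.8261\ldots$. For precision and recall at rank $k$, the gain is a factor $\sqrt k$.

We then consider general convex margin functions. A square-root bound independent of $n$ exists if and only if the logarithm of the absolute slope of the margin function is Lipschitz. If the margin function also has positive curvature at zero, we determine the best constant for every discount and every $n$, up to a factor that depends only on the margin function.

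**Keywords** Learning to rank; surrogate regret bounds; pairwise losses; isotonic regression

## 1 Introduction

Most ranking algorithms minimize a convex loss over item scores, but they are evaluated on the ordering that these scores induce. A surrogate regret bound connects the two objectives by converting suboptimality for the loss into suboptimality for the performance measure [5, 18]. Lists can be long, so the usefulness of such a bound depends on how its constant varies with the number $n$ of items.

Calauzènes, Usunier and Gallinari [9] proved regret bounds for all *generalized positional performance measures* (GPPMs). These measures add up the utilities of the items, with a discount $\phi_i$ at rank $i$. Their bounds for the pairwise logistic and exponential losses [9, Theorem 5.4 and Table 2] were the first of their kind. For expected utilities at most $1$, they read

$$
\text{performance regret}\le 2C_\phi(2)\sqrt{\text{surrogate regret}},\qquad
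C_\phi(2)^2=\sum_{i\le n/2}(\phi_i-\phi_{n+1-i})^2 . \tag{1}
$$

The constant is unbounded in $n$ for the DCG. The same paper ends by asking for tractable losses with better bounds when the measure has a cutoff.

In this paper, we show that the quantity governing pairwise losses is a maximal average:

$$
K_n^2=\max_{m\le n}\ \frac1m\sum_{i=1}^m(\phi_i-\phi_{m+1-i})^2 .
$$

Our main result, Theorem 5.1, replaces $2C_\phi(2)$ by $2K_n$ in (1) for the usual measures, and shows that no smaller constant is valid. For every GPPM, it gives a constant at most $2(\phi_1-\phi_n)$, which is never worse than (1).

We also remove a restriction of [9, Theorem 5.4], which requires that all pairwise terms of the risk can be minimized simultaneously. Theorem 5.2 gives a bound of order $K_n$ without this requirement. Theorem 5.3 identifies exactly the margin functions whose constants stay bounded as $n$ grows.

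Section 2 presents the framework. Section 3 computes the smallest surrogate regret compatible with a given ordering, and Section 4 bounds the performance regret of that ordering. Section 5 combines the two and proves the lower bounds. Section 6 discusses related work. Elementary calculations are in the appendix.

## 2 Ranking Performance Measures and Pairwise Losses

*Notation* Vectors are in boldface, $[n]=\{1,\dots,n\}$, and $\mathfrak S_n$ is the set of permutations of $[n]$. We write $\mathbf e_i$ for the canonical basis vectors, $a_+=\max(a,0)$, and $\mathrm{KL}(\mathbf p\|\mathbf q)=\sum_ip_i\log(p_i/q_i)$.

### 2.1 Definitions and Examples

We follow [9]. A scoring function $\mathbf f:\mathcal X\to\mathbb R^n$ ranks the items by decreasing score, with ties broken at random. In an ordering $\sigma$, the item at rank $i$ is $\sigma(i)$. A $(\mathbf u,\phi)$-GPPM is a non-negative performance measure of the form

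$$
r(y,\sigma)=b(y)+\sum_{i=1}^n\phi_i\,u_{\sigma(i)}(y).
$$

Here $y\in\mathcal Y$ is the supervision, $\mathbf u:\mathcal Y\to\mathbb R^n_+$ is the utility function, and the *discount* $\phi$ is non-negative and non-increasing. Constant discounts give zero regret, and we exclude them. An *infinite discount* is a sequence $(\phi_i)_{i\ge1}$ with the same properties, whose first $n$ terms are used on lists of size $n$.

**Definition 2.1 (Pairwise Loss)** *A* margin function *is a convex, differentiable, non-increasing function $\varphi:\mathbb R\to\mathbb R_+$ with $\varphi'(0)<0$. We write $\psi=-\varphi'$. The associated template loss is*

$$
\ell(\mathbf v,\mathbf s)=\sum_{i,j=1}^n v_i\,\varphi(s_i-s_j),
$$

*and the loss incurred on supervision $y$ is $\ell(\mathbf u(y),\mathbf s)$.*

This is the pairwise loss of [7, 9], up to diagonal terms that do not depend on $\mathbf s$. The *logistic* loss has $\varphi(t)=\log(1+e^{-t})$, and the *exponential* loss has $\varphi(t)=e^{-t}$. In all cases, $\psi$ is continuous, non-negative and non-increasing.

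Our bounds involve the following characteristics of the discount:

$$
D_m=\frac1m\sum_{i\le m}(\phi_i-\phi_{m+1-i})^2,\qquad
T_k=\frac1k\sum_{i\le k}(\phi_i-\phi_{k+1})^2,
$$

$$
K_n^2=\max_{m\le n}D_m,\qquad M_n^2=\max\{K_n^2,T_1,\dots,T_{n-1}\}.
$$

Since $\phi_{2k+1-i}\le\phi_{k+1}$ for $i\le k$, we have $T_k\le D_{2k}$ whenever $2k\le n$. Together with the definitions, this gives

$$
M_{\lfloor n/2\rfloor}\le K_n\le M_n\le\phi_1-\phi_n\le C_\phi(2). \tag{2}
$$

**Lemma 2.2** *We have $M_n=K_n$ in each of the following cases:*

1. *$\phi$ is convex, that is, $\phi_i-\phi_{i+1}$ is non-increasing in $i$;*
2. *$\phi$ has a cutoff $k\le n/2$, that is, $\phi_i=0$ for $i>k$.*

The proof is in Appendix A.1.

### 2.2 Surrogate Regret Bounds and Their Best Constant

The measure and the loss are affine in the utilities. At a given $x$, both regrets therefore depend on the conditional distribution only through $\mathbf U(x)=\mathbb E[\mathbf u(y)\mid x]$. Label the items so that the predicted ordering is the identity, and let $\mathcal C=\{\mathbf s:s_1\ge\dots\ge s_n\}$. For $\mathbf U\in\mathbb R^n_+$, define

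$$
\rho(\mathbf U)=\max_{\pi\in\mathfrak S_n}\sum_iU_i(\phi_{\pi(i)}-\phi_i),
$$

$$
H(\mathbf U)=\inf_{\mathbf s\in\mathbb R^n}\ell(\mathbf U,\mathbf s),\qquad
E(\mathbf U)=\inf_{\mathbf s\in\mathcal C}\ell(\mathbf U,\mathbf s)-H(\mathbf U).
$$

Thus $\rho$ is the performance regret of the predicted ordering, and $E$ is the smallest surrogate regret compatible with that ordering. Both are homogeneous of degree one, and $\rho$ is subadditive.

**Definition 2.3 (Best Constant)** *Given $\varphi$ and $\phi$, we denote by $c_n^*$ the smallest $c$ such that*

$$
\forall\,\mathbf U\in\mathbb R_+^n,\qquad \rho(\mathbf U)\le c\sqrt{\|\mathbf U\|_\infty E(\mathbf U)}, \tag{3}
$$

*with $c_n^*=\infty$ if there is none.*

With this notation, the result (1) of [9] is $c_n^*\le 2C_\phi(2)$.

For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $\mathcal R(P,\mathbf f)$ and $\mathcal L(P,\mathbf f)$ be the expected performance and the expected loss. Let $\overline{\mathcal R}(P)$ and $\underline{\mathcal L}(P)$ be their optimal values over measurable $\mathbf f$.

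**Proposition 2.4** *Assume that $c_n^*$, $\overline{\mathcal R}(P)$ and $\mu_P=\mathbb E\|\mathbf U(x)\|_\infty$ are finite. Then, for every scoring function $\mathbf f$,*

$$
\overline{\mathcal R}(P)-\mathcal R(P,\mathbf f)\le c_n^*\sqrt{\mu_P}\,\sqrt{\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)}. \tag{4}
$$

*If every non-zero vector of $\mathbb R_+^n$ is proportional to a possible non-zero expected utility vector, then $c_n^*$ cannot be decreased in (4).*

*Proof* At each $x$, apply (3) to every ordering compatible with $\mathbf f(x)$. Average over these orderings, integrate over $x$, and use the Cauchy–Schwarz inequality. This gives (4), because $\underline{\mathcal L}(P)=\mathbb E H(\mathbf U(x))$. To check this identity, note that choosing the first $\varepsilon$-optimal vector in an enumeration of $\mathbb Q^n$ defines a measurable scoring function.

For the converse, take $P$ concentrated on a single $x$. By continuity, the infimum defining $E$ is unchanged if ties are forbidden. Homogeneity then shows that any constant valid in (4) is valid in (3). □

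The last assumption holds for the DCG, its normalized version NDCG, precision, recall and the AUC. Indeed, for these measures, $\mathbf u(\mathbf e_i)$ is a positive multiple of $\mathbf e_i$.

*Remark 1* It suffices to prove (3) when all $U_i>0$ and $\|\mathbf U\|_\infty=1$. Indeed, $\rho$ is continuous, and $H(\mathbf U+\varepsilon\mathbf 1)\ge H(\mathbf U)$ implies $\limsup_{\varepsilon\downarrow0}E(\mathbf U+\varepsilon\mathbf 1)\le E(\mathbf U)$.

## 3 The Surrogate Regret of an Ordering

The proof of (1) in [9] retains at most $n/2$ disjoint pairs of the loss. To account for all pairs, we compute $E$ exactly.

Fix $\mathbf U\in(0,1]^n$. Its *isotonic regression* $\mathbf V$ is the vector of slopes of the least concave majorant of $k\mapsto\sum_{i\le k}U_i$, $0\le k\le n$. The vector $\mathbf V$ is non-increasing. We call *blocks* the maximal intervals on which it is constant, and we write

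$$
\boldsymbol\delta=\mathbf U-\mathbf V,\qquad S=\sum_iU_i=\sum_iV_i .
$$

By construction, $\boldsymbol\delta$ sums to zero on each block, and all its partial sums $\sum_{i\le k}\delta_i$ are non-positive. In particular, $V_i$ is the average of $\mathbf U$ over the block of $i$, so $\mathbf V\in(0,1]^n$.

**Lemma 3.1** *For every margin function, $\ell(\mathbf V,\cdot)$ has a minimizer $\mathbf s^*\in\mathcal C$ that is constant on blocks. With $A_i=\sum_j\psi(s_i^*-s_j^*)$, we have:*

1. *$\sum_jU_j\psi(s^*_j-s^*_i)=\sum_jV_j\psi(s^*_j-s^*_i)=V_iA_i$;*
2. *$\partial_{s_i}\ell(\mathbf U,\mathbf s^*)=-A_i\delta_i$;*
3. *$E(\mathbf U)=\ell(\mathbf U,\mathbf s^*)-H(\mathbf U)=H(\mathbf V)-H(\mathbf U)$.*

*Proof* All $V_i$ are positive and $\varphi(t)\to\infty$ as $t\to-\infty$. Hence $\ell(\mathbf V,\cdot)$ is coercive modulo translations and has a minimizer. Average this minimizer over the permutations that preserve each block. By convexity, the result $\mathbf s^*$ is a minimizer, and it is constant on blocks.

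For any $\mathbf v$ and $\mathbf s$,

$$
\partial_{s_i}\ell(\mathbf v,\mathbf s)=-v_i\sum_j\psi(s_i-s_j)+\sum_jv_j\psi(s_j-s_i). \tag{5}
$$

Stationarity gives the second equality of claim 1. The first holds because $\boldsymbol\delta$ sums to zero on blocks. Claim 2 then follows from (5).

As functions of $t$, the sum $\sum_jV_j\psi(s_j^*-t)$ is non-decreasing and $\sum_j\psi(t-s_j^*)$ is non-increasing. At $t=s_i^*$, the latter is positive and their ratio is $V_i$. Thus $V_i>V_j$ implies $s_i^*>s_j^*$, and $\mathbf s^*\in\mathcal C$.

Let $\mathbf s\in\mathcal C$. On a block $I$, both $A_i$ and $s_i^*$ are constant, and summation by parts gives $\sum_{i\in I}\delta_is_i\le0$. By convexity,

$$
\ell(\mathbf U,\mathbf s)-\ell(\mathbf U,\mathbf s^*)\ge-\sum_iA_i\delta_i(s_i-s_i^*)\ge0 .
$$

Finally, $\sum_j\varphi(s_i^*-s_j^*)$ is constant on blocks, so $\ell(\mathbf U,\mathbf s^*)=\ell(\mathbf V,\mathbf s^*)=H(\mathbf V)$. □

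## 4 The Performance Regret of an Ordering

This section contains three bounds on $\rho$, none of which involves the loss. The first one leads to the exact constant. For $\tau\in(0,1)$, let

$$
\Lambda(\tau)=\log\frac{1+\tau^2}{1-\tau}.
$$

**Lemma 4.1** *Let $M\ge M_n$ be positive. Let $\mathbf p$ be a probability vector, and let $\mathbf q$ be positive and non-increasing with $\sum_iq_i\le1$. Then, for every $\tau\in(0,1)$,*

$$
\frac{\sqrt{2\tau}}{M}\,\rho(\mathbf p)\le\mathrm{KL}(\mathbf p\|\mathbf q)+\Lambda(\tau).
$$

*Proof* Set $\lambda=\sqrt{2\tau}/M$. We first show that, for every $m\le n$,

$$
\frac1m\sum_{i\le m}e^{\lambda(\phi_{m+1-i}-\phi_i)}\le e^{\Lambda(\tau)}. \tag{6}
$$

Let $I$ be uniform on $[m]$, and set $Z=\phi_I-\phi_m$ and $Z'=\phi_{m+1-I}-\phi_m$. Given $t\ge0$, let $k<m$ be the number of indices $i\le m$ with $\phi_i-\phi_m>t$. Then $\phi_m+t\ge\phi_{k+1}$. Using $T_k\le M^2$ when $k\ge1$, we obtain

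$$
\mathbb E(Z-t)_+^2\le M^2\,\mathbb P(Z>t).
$$

At $t=0$, this gives $\mathbb EZ^2\le M^2$. Multiplying by $lt^{l-1}$ and integrating over $t\ge0$ gives, for $l\ge1$,

$$
\mathbb EZ^{l+2}\le(l+1)(l+2)\frac{M^2}{2}\,\mathbb EZ^l .
$$

Hence $\mathbb EZ^{2j}\le(2j)!\,(M^2/2)^j$ for all $j\ge1$.

The variable $Z'-Z$ is symmetric, and its second moment is $D_m\le M^2$. Since $Z$ and $Z'$ are non-negative and have the same law, we also have $\mathbb E(Z'-Z)^{2j}\le2\,\mathbb EZ^{2j}$. Therefore

$$
\mathbb Ee^{\lambda(Z'-Z)}\le1+\tau+2\sum_{j\ge2}\tau^j=\frac{1+\tau^2}{1-\tau},
$$

which is (6).

Now let $\pi$ attain $\rho(\mathbf p)$, and set $a_i=\phi_{\pi(i)}-\phi_i$. The $j$-th largest of $\phi_{\pi(1)},\dots,\phi_{\pi(m)}$ is at most $\phi_j$. Applying the rearrangement inequality to the products $e^{\lambda\phi_{\pi(i)}}e^{-\lambda\phi_i}$, and then (6), gives $\sum_{i\le m}e^{\lambda a_i}\le me^{\Lambda(\tau)}$. With $q_{n+1}=0$, it follows that

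$$
\sum_iq_ie^{\lambda a_i}=\sum_m(q_m-q_{m+1})\sum_{i\le m}e^{\lambda a_i}\le e^{\Lambda(\tau)}.
$$

We conclude by Jensen's inequality, in the form $\lambda\sum_ip_ia_i-\mathrm{KL}(\mathbf p\|\mathbf q)\le\log\sum_iq_ie^{\lambda a_i}$. □

The next two bounds serve for general margin functions. If $\mathbf X\ge0$ is supported on $[m]$, then $\rho(\mathbf X)$ is attained by a permutation that preserves $[m]$. For such a permutation, the differences $\phi_{\pi(i)}-\phi_i$, $i\le m$, sum to zero. By the rearrangement inequality, their squares sum to at most $mD_m$. Hence, for every real $c$,

$$
\rho(\mathbf X)\le K_n\Big(m\sum_{i\le m}(X_i-c)^2\Big)^{1/2}. \tag{7}
$$

**Lemma 4.2** *Let $\mathbf X\in\mathbb R_+^n$, and let $\mathbf V$ be positive and non-increasing with sum $S$. Then*

$$
\rho(\mathbf X)\le K_n\Big(S\sum_i\frac{(X_i-V_i)^2}{V_i}\Big)^{1/2}.
$$

*Proof* Set $\Delta_m=V_m-V_{m+1}$, with $V_{n+1}=0$. Then $\mathbf X=\sum_m\Delta_m\mathbf X^m$, where $X^m_i=(X_i/V_i)\mathbf 1_{\{i\le m\}}$. Subadditivity, (7) with $c=1$, and the Cauchy–Schwarz inequality give

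$$
\rho(\mathbf X)^2\le K_n^2\Big(\sum_m m\Delta_m\Big)\Big(\sum_m\Delta_m\sum_{i\le m}(X_i/V_i-1)^2\Big).
$$

The two factors in parentheses equal $S$ and $\sum_i(X_i-V_i)^2/V_i$. □

**Lemma 4.3** *For every $\mathbf X\in[0,1]^n$, we have $\rho(\mathbf X)\le K_n\big(6\sum_i iX_i\big)^{1/2}$.*

*Proof* Write $\mathbf X=\mathbf X'+\mathbf X''$, with $\mathbf X'$ supported on $i\le n/2$ and $\mathbf X''$ on $i>n/2$. Set $W'=\sum_iiX_i'$ and $W''=\sum_iiX''_i$. By (7) with $m=n$ and $c=0$, we have $\rho(\mathbf X'')\le K_n\sqrt{2W''}$.

Suppose $S'=\sum_iX_i'>0$, and set $\theta=W'/S'$. On the first $\lfloor n/2\rfloor$ items, let $\mathbf p=\mathbf X'/S'$ and $q_i=e^{-i/\theta}/\theta$. Then $\sum_iq_i\le1$. Since $p_i\le1/S'$, we have $\mathrm{KL}(\mathbf p\|\mathbf q)\le\log(eW'/S'^2)$.

By (2), Lemma 4.1 applies to this shorter list with $M=K_n$. Taking $\tau=1/2$ and using $\log z\le(2/e)\sqrt z$, we get

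$$
\rho(\mathbf X')\le K_nS'\log\frac{5eW'}{2S'^2}\le2K_n\sqrt{W'} .
$$

The final bound also holds if $S'=0$. It remains to note that $2\sqrt{W'}+\sqrt{2W''}\le\sqrt{6(W'+W'')}$. □

## 5 Surrogate Regret Bounds

We first state the results and evaluate them for the usual measures. We then prove the upper bounds, followed by the lower bounds.

### 5.1 Regret Bounds for Common Losses and Measures

**Theorem 5.1** *For the pairwise logistic and exponential losses, every discount and every $n\ge2$,*

$$
2K_n\le c_n^*\le2M_n .
$$

*In particular:*

1. *if $\phi$ is convex or has a cutoff $k\le n/2$, then $c_n^*=2K_n$;*
2. *for every infinite discount, the best constant valid for all list sizes is*

$$
\sup_nc_n^*=2\sup_{m}\Big(\frac1m\sum_{i=1}^m(\phi_i-\phi_{m+1-i})^2\Big)^{1/2}\le2\phi_1 .
$$

Claim 1 follows from the two inequalities and Lemma 2.2. Claim 2 follows from them and from $M_n\le K_{2n}$, which is part of (2). Table 1 gives the resulting constants.

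**Table 1** Constants in (3) and (4) for the pairwise logistic and exponential losses. Cutoffs satisfy $k\le n/2$. For Spearman's coefficient, multiply the AUC row by $12/(n(n^2-1))$. The calculations are in Appendix A.3.

| Measure | $\phi_i$ | Constant of [9] | Optimal constant |
|---|---|---|---|
| (N)DCG, $n\ge4$ | $1/\log_2(1+i)$ | $\Omega(\sqrt n/\log^2n)$ | $0.8261\ldots$ |
| (N)DCG@$k$ | $\mathbf 1_{\{i\le k\}}/\log_2(1+i)$ | $\Omega(\sqrt k/\log k)$ | $2K_{2k}\le2$ |
| Prec@$k$ | $\mathbf 1_{\{i\le k\}}/k$ | $2/\sqrt k$ | $2/k$ |
| Rec@$k$ | $\mathbf 1_{\{i\le k\}}$ | $2\sqrt k$ | $2$ |
| AUC | $n-i$ | $2\sqrt{n(n^2-1)/6}$ | $2\sqrt{(n^2-1)/3}$ |

The next result shows that $K_n$ gives the correct order for every discount, and for many more losses.

**Theorem 5.2** *Let $\varphi$ be a margin function. The following hold for every discount and every $n\ge2$:*

1. *if $\psi>0$ and $\log\psi$ is $\beta$-Lipschitz, with $\beta>0$, then $c_n^*\le15K_n\sqrt{\beta/\psi(0)}$;*
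2. *if $\varphi''(0)$ exists and is positive, then $c_n^*\ge2K_n\sqrt{\varphi''(0)}/\psi(0)$.*

The assumption of the first claim cannot be weakened.

**Theorem 5.3** *Let $\varphi$ be a margin function and let $\phi$ be a non-constant infinite discount. Then $\sup_nc_n^*<\infty$ if and only if $\psi>0$ and $\log\psi$ is Lipschitz on $\mathbb R$.*

### 5.2 Upper Bounds

By Remark 1, we assume that $\mathbf U\in(0,1]^n$ and $\|\mathbf U\|_\infty=1$. We use the notation of Section 3.

*Logistic and Exponential Losses* As $\tau\to0$, we have $\Lambda(\tau)=\tau+O(\tau^2)$. The exact constant comes from the leading term, so the remainder must be absorbed. This is possible because $E/S^2$ grows faster than linearly in the relative entropy. For $\nu\ge1$, let

$$
g(\nu)=\int_1^\nu\frac{(\omega-1)^2}{\omega}\,d\omega .
$$

**Lemma 5.4** *For the logistic and exponential losses, and for every $\nu\ge1$,*

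$$
\frac{2E(\mathbf U)}{S^2}\ge\nu\,\mathrm{KL}\Big(\frac{\mathbf U}S\,\Big\|\,\frac{\mathbf V}S\Big)-g(\nu).
$$

*Proof* For $w\in(0,1)$, define

$$
G(w)=\sum_i\big(\min(V_i,w)-\min(U_i,w)\big),\qquad\gamma(w)=\frac{G(w)}{wS}.
$$

Jensen's inequality on each block gives $G\ge0$. Since $\min(U_i,w)\ge wU_i$,

$$
G(w)\le\sum_i\big(\min(V_i,w)-wV_i\big)\le(1-w)S. \tag{8}
$$

If $F$ is twice continuously differentiable on $(0,\infty)$ and $a\in(0,1]$, then

$$
F(a)=F(1)+F'(1)(a-1)+\int_0^1F''(w)(w-a)_+\,dw .
$$

As $\mathbf U$ and $\mathbf V$ have the same sum, this yields

$$
\sum_i\big(F(V_i)-F(U_i)\big)=-\int_0^1F''(w)G(w)\,dw. \tag{9}
$$

Take $F(a)=-a\log a$, and note that $\sum_iV_i\log V_i=\sum_iU_i\log V_i$. We obtain

$$
\mathrm{KL}(\mathbf U/S\,\|\,\mathbf V/S)=\int_0^1\gamma(w)\,dw. \tag{10}
$$

We next bound $E$ in terms of $\gamma$. Let $h(a,b)=\inf_t\big(a\varphi(t)+b\varphi(-t)\big)$. For the logistic loss, $h(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. For the exponential loss, $h(a,b)=2\sqrt{ab}$. In both cases,

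$$
-\partial_a^2h(a,b)\ge\frac{b}{a(a+b)},
$$

with equality in the first case and by $2\sqrt{ab}\le a+b$ in the second.

For positive $\mathbf v$, the scores $\log v_i$ (respectively $\frac12\log v_i$) minimize all pairwise terms at once. Hence $H(\mathbf v)=\frac12\sum_{i,j}h(v_i,v_j)$. By Lemma 3.1 and the symmetry of $h$, the quantity $2E(\mathbf U)$ is the left-hand side of (9) for $F(a)=\sum_j\big(h(a,U_j)+h(a,V_j)\big)$. Therefore

$$
2E(\mathbf U)\ge S\int_0^1\gamma(w)\sum_j\Big(\frac{U_j}{w+U_j}+\frac{V_j}{w+V_j}\Big)dw .
$$

The terms in $U_j$ sum to at least $S/(1+w)$. For the terms in $V_j$, we use

$$
\frac v{w+v}\ge\frac v{1+w}+\frac{\min(v,w)-wv}{2w(1+w)},\qquad v\in[0,1].
$$

This holds because the right-hand side is the piecewise linear interpolation, at $v=0,w,1$, of the concave left-hand side. By (8), the terms in $V_j$ thus sum to at least $S(1+\gamma(w)/2)/(1+w)$. Consequently,

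$$
\frac{2E(\mathbf U)}{S^2}\ge\int_0^1\frac{2\gamma(w)+\gamma(w)^2/2}{1+w}\,dw=\iint_\Omega\Phi , \tag{11}
$$

where

$$
\Omega=\{(w,t):0<w<1,\ 0\le t\le\gamma(w)\},\qquad \Phi(w,t)=\frac{2+t}{1+w}\ge1 .
$$

By (8), every point of $\Omega$ satisfies $w\le1/(1+t)$. For $\omega\ge1$, the condition $\Phi\le\omega$ means $w\ge(2+t)/\omega-1$. At height $t$, the set $\Omega\cap\{\Phi\le\omega\}$ therefore has width at most

$$
\Big(\frac1{1+t}+1-\frac{2+t}\omega\Big)_+=\frac{(2+t)(\omega-1-t)_+}{\omega(1+t)}\le\frac{2(\omega-1-t)_+}{\omega}.
$$

Its area is thus at most $(\omega-1)^2/\omega$. It follows that

$$
\iint_\Omega(\nu-\Phi)\le\int_1^\nu\operatorname{area}\big(\Omega\cap\{\Phi\le\omega\}\big)\,d\omega\le g(\nu).
$$

By (10), the area of $\Omega$ is the relative entropy in the statement, so (11) concludes the proof. □

*Proof of the upper bound in Theorem 5.1* Let $z=\rho(\mathbf U)/(\sqrt2M_nS)$. We may assume $z>0$. The function $\tau\mapsto\sqrt\tau\,(1+\tau)/(1-\tau)$ maps $(0,1)$ onto $(0,\infty)$. We can therefore choose $\tau$ such that

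$$
\nu\sqrt\tau=z,\qquad\text{where }\nu=\frac{1+\tau}{1-\tau}.
$$

For this value of $\nu$, Appendix A.2 proves the scalar inequality

$$
\nu\Lambda(\tau)+g(\nu)\le\nu^2\tau . \tag{12}
$$

Lemma 4.1 gives $\mathrm{KL}(\mathbf U/S\|\mathbf V/S)\ge2\sqrt\tau\,z-\Lambda(\tau)$. By Lemma 5.4 and (12),

$$
\frac{2E(\mathbf U)}{S^2}\ge2\nu\sqrt\tau\,z-\nu\Lambda(\tau)-g(\nu)\ge z^2 .
$$

This is $\rho(\mathbf U)^2\le4M_n^2E(\mathbf U)$. □

*General Margin Functions* Here $H$ need not have a closed form, so we bound $E$ from below by taking a descent step from $\mathbf s^*$. Let $B_t(z)=\varphi(t+z)-\varphi(t)+\psi(t)z\ge0$. For all $\mathbf s$ and $\mathbf d$,

$$
\ell(\mathbf U,\mathbf s)-\ell(\mathbf U,\mathbf s+\mathbf d)=-\langle\nabla_{\mathbf s}\ell(\mathbf U,\mathbf s),\mathbf d\rangle-\sum_{i,j}U_iB_{s_i-s_j}(d_i-d_j). \tag{13}
$$

*Proof of Theorem 5.2, claim 1* If $\beta|z|\le1$, the Lipschitz assumption gives

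$$
B_t(z)=\int_0^z\big(\psi(t)-\psi(t+v)\big)\,dv\le\psi(t)\,\frac{e^{\beta|z|}-1-\beta|z|}{\beta}\le\beta\psi(t)z^2 .
$$

Set

$$
N_i=\frac{A_i}{\psi(0)},\qquad Q=\sum_i\frac{N_i\delta_i^2}{U_i+V_i},\qquad d_i=\frac{\delta_i}{4\beta(U_i+V_i)} .
$$

Note that $\beta|d_i-d_j|\le1/2$. We apply (13) at $\mathbf s^*$. By Lemma 3.1, the linear term equals $\psi(0)Q/(4\beta)$, and the last sum is at most

$$
2\beta\sum_{i,j}U_i\psi(s_i^*-s_j^*)(d_i^2+d_j^2)=2\beta\sum_iA_i(U_i+V_i)d_i^2=\frac{\psi(0)Q}{8\beta}.
$$

Hence $Q\le8\beta E(\mathbf U)/\psi(0)$.

Since $\mathbf s^*\in\mathcal C$, we have $N_i\ge i$. Claim 1 of Lemma 3.1 also gives $V_iN_i\ge\sum_{j\ge i}V_j$. Thus $S\le i+V_iN_i\le2N_i$ for every $i$.

Write $\mathbf U=\mathbf X+\widetilde{\mathbf X}$, with $X_i=\min(U_i,3V_i)$. Then

$$
\frac{(X_i-V_i)^2}{V_i}\le\frac{4\delta_i^2}{U_i+V_i},\qquad\widetilde X_i\le\frac{\delta_i^2}{U_i+V_i}.
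$$

The first inequality is clear if $U_i\le3V_i$, and otherwise follows from $\delta_i^2-V_i(U_i+V_i)=U_i(U_i-3V_i)$. The second follows from $(U_i-3V_i)(U_i+V_i)=\delta_i^2-4V_i^2$.

Applying Lemma 4.2 to $\mathbf X$ and Lemma 4.3 to $\widetilde{\mathbf X}$, we obtain

$$
\rho(\mathbf U)\le K_n\big(\sqrt{8Q}+\sqrt{6Q}\big)\le(8+4\sqrt3)\,K_n\sqrt{\beta E(\mathbf U)/\psi(0)},
$$

and $8+4\sqrt3<15$. □

### 5.3 Lower Bounds

*Dependence on the Discount* The extremal configuration has $m$ nearly equivalent items, predicted in reverse order and followed by irrelevant items.

*Proof of Theorem 5.2, claim 2, and of the lower bound in Theorem 5.1* Choose $m\le n$ with $D_m=K_n^2$. For $i\le m$, set $a_i=\phi_{m+1-i}-\phi_i$, so that $\sum_ia_i=0$ and $\sum_ia_i^2=mD_m$. For small $\varepsilon>0$, let $U_i=1+\varepsilon a_i$ if $i\le m$, and $U_i=0$ otherwise. Reversing the first $m$ items shows that $\rho(\mathbf U)\ge\varepsilon mD_m$.

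Subtracting a constant from $\varphi$ does not change $E$, so we assume $\inf\varphi=0$. Give score $0$ to the first $m$ items, and let the other scores tend to $-\infty$. Bounding $H$ from below pair by pair, with $h$ defined as in Lemma 5.4, we get

$$
E(\mathbf U)\le\sum_{i<j\le m}\big((U_i+U_j)\varphi(0)-h(U_i,U_j)\big).
$$

The term of the pair $(i,j)$ equals

$$
\sup_z\big((U_i-U_j)\psi(0)z-U_iB_0(z)-U_jB_0(-z)\big).
$$

The function $B_0$ is convex, and $B_0(z)=\varphi''(0)z^2/2+o(z^2)$. The supremum is therefore attained at some $z=O(\varepsilon)$, and it equals

$$
\varepsilon^2(a_i-a_j)^2\frac{\psi(0)^2}{4\varphi''(0)}+o(\varepsilon^2).
$$

We have $\sum_{i<j}(a_i-a_j)^2=m^2D_m$ and $\|\mathbf U\|_\infty\to1$. Letting $\varepsilon\to0$ in (3) thus gives $(c_n^*)^2\ge4D_m\varphi''(0)/\psi(0)^2$. For the logistic and exponential losses, $\varphi''(0)=\psi(0)^2$, so $c_n^*\ge2K_n$. □

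*Dependence on the Margin Function* When $\log\psi$ varies quickly, many items of low utility can keep the optimal scores of two good items close together, even though their utilities differ.

*Proof of Theorem 5.3* Sufficiency follows from Theorem 5.2 and $K_n\le\phi_1$. For necessity, fix $k$ with $\kappa=\phi_k-\phi_{k+1}>0$, and let $m=k+1$.

Take $t_1<t_2$ with $\psi(t_1)>\psi(t_2)$. Choose $t\in(t_1,t_2)$ such that $\psi(t)$ is the mean of these two values, and set

$$
\eta=\frac{\psi(t_1)-\psi(t_2)}{\psi(t_1)+\psi(t_2)}\in(0,1].
$$

Assume for now that $\psi(|t|)>0$, and define

$$
N=\Big\lceil\frac{m\psi(0)}{\psi(|t|)}\Big\rceil,\quad
\theta=\frac{\psi(|t|)}{\psi(-|t|)},\quad
A=m\psi(0)+N\psi(|t|),\quad
\varepsilon=\frac{\eta N\psi(|t|)}{2A}.
$$

Then $\theta\le1$ and $\varepsilon\le1/2$.

On $n=m+N$ items, let $(W_i,s_i)=(1,0)$ for $i\le m$ and $(W_i,s_i)=(\theta,-|t|)$ for $i>m$. Then $\mathbf s\in\mathcal C$, and (5) gives $\nabla_{\mathbf s}\ell(\mathbf W,\mathbf s)=0$. For $\mathbf U=\mathbf W+\varepsilon(\mathbf e_{k+1}-\mathbf e_k)$, we have

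$$
\|\mathbf U\|_\infty\le\tfrac32,\qquad\rho(\mathbf U)\ge2\varepsilon\kappa,\qquad
\nabla_{\mathbf s}\ell(\mathbf U,\mathbf s)=-\varepsilon A(\mathbf e_{k+1}-\mathbf e_k).
$$

In the last sum of (13), we keep two terms for each $j>m$. If $t\ge0$, these are the pairs $(k,j)$ and $(k+1,j)$. If $t<0$, they are $(j,k)$ and $(j,k+1)$. Both terms involve $B_t$, with a weight at least $w=\psi(|t|)/(2\psi(t))$, and their arguments differ by $d_{k+1}-d_k$. With $\xi=\eta\psi(t)$, we have $\varepsilon A=Nw\xi$. Taking the supremum over $\mathbf d$ gives

$$
E(\mathbf U)\le Nw\sup_{z,z'}\big(\xi(z-z')-B_t(z)-B_t(z')\big).
$$

The expression to be maximized is concave, and it is stationary at $z=t_2-t$, $z'=t_1-t$. Since $B_t\ge0$, we obtain $E(\mathbf U)\le\varepsilon A(t_2-t_1)$. Therefore

$$
(c_n^*)^2\ge\frac{4\kappa^2}{3}\,\frac{N\psi(|t|)}{A^2}\,\frac{\eta}{t_2-t_1}\ge\frac{\kappa^2}{4m\psi(0)}\,\frac{\eta}{t_2-t_1}. \tag{14}
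$$

The last step uses $1\le N\psi(|t|)/(m\psi(0))\le3/2$.

Suppose now that $\sup_nc_n^*<\infty$. By (14), there is a constant $C$ such that $\eta\le C(t_2-t_1)$ whenever $\psi(|t|)>0$. If $\psi$ had a zero, we could take $t_2>0$ to be the smallest one and let $t_1\uparrow t_2$. Then $\eta=1$, which is a contradiction.

Thus $\psi>0$, and the inequality holds for all $t_1<t_2$. It can be written

$$
\tanh\Big(\frac{\log\psi(t_1)-\log\psi(t_2)}2\Big)\le C(t_2-t_1).
$$

Dividing an interval into arbitrarily short pieces shows that $\log\psi$ is $2C$-Lipschitz. □

*Remark 2 (Squared Hinge)* Let $\varphi(t)=(1-t)_+^2$, and take $t_2=1$ and $t_1=1-2m/N$ in (14). This gives $c_n^*\ge\kappa\sqrt{n-m}/(4m)$ for $n\ge3m$. For the DCG, the constant of the pairwise squared hinge loss therefore grows at least like $\sqrt n$, whereas that of the logistic loss is fixed.

## 6 Discussion and Related Work

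*Regret Bounds for Ranking* Cossock and Zhang [10] treated least squares for the DCG, and Ravikumar, Tewari and Yang [17] treated Bregman divergences. Nowak-Vila, Bach and Rudi later analyzed quadratic and smooth surrogates for general discrete losses, including the NDCG [14, 15]. Calauzènes and Usunier [8] characterized the tasks that are solved by sorting expected utilities. The pairwise losses studied here were brought to ranking in [7], following Zhang [19]. To our knowledge, (1) was the best published bound for these losses over GPPMs. Frongillo and Waggoner [11] showed that a square root is unavoidable for sufficiently smooth and strongly convex surrogates. Our results determine the constant in front of it.

*Multiclass Classification* With a single relevant item, recall at rank $k$ is top-$k$ accuracy. In this setting, Mao, Mohri and Zhong [13] bound the performance regret by $k\sqrt{2\varepsilon-\varepsilon^2}$ when the exponential loss has regret $\varepsilon\le1$. They also cover restricted hypothesis sets. Theorem 5.1 gives $2\sqrt\varepsilon$ for every $k$, which is at least as good for $k\ge2$. Their bound is smaller for $k=1$, where it uses the fact that the utilities sum to one. The analysis of multiclass calibration functions in [2] leaves pairwise losses aside.

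*Origin of the Tools* Isotonic regression is known to be optimal for many separable divergences at once [4], and optimization over order cones has been used in ranking [1]. Lemma 3.1 is a counterpart for pairwise losses. Its monotonicity step is the order-preserving property of [19, Theorem 5], and for $n=2$ it reduces to the binary computation of [5]. Lemma 4.1 uses the classical duality between relative entropy and Laplace transforms, as in [6]. Its moment estimate is an elementary instance of the John–Nirenberg phenomenon [12]. Controlling Taylor remainders through a Lipschitz logarithm is in the spirit of [3].

*Cutoffs* The conclusion of [9] asks for tractable losses with better guarantees when $k\ll n$. Theorem 5.1 shows that the pairwise losses of that paper already satisfy a bound that is better by a factor $\sqrt k$ for precision and recall. It also shows that any further improvement of this constant requires a different loss.

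*Limitations* For fixed $n$ and a discount with $M_n>K_n$, we determine the logistic and exponential constants only up to a universal factor, through Theorem 5.2. The factor $15$ in that theorem has not been optimized. As in [9], the loss is a sum over all pairs. A constant independent of $n$ therefore does not by itself give a sample complexity independent of $n$, since the scale of the loss also matters [16]. The comparisons in Table 1 use the same loss in both columns and are unaffected by this.

## 7 Conclusion

We determined the best square-root regret bound of the pairwise logistic and exponential losses for the usual ranking measures. For arbitrary discounts, we determined the best such bound valid for all list sizes. We also characterized the margin functions for which a bound of this kind exists. It remains open to find the exact constant for a fixed list size when $M_n>K_n$, and for other margin functions.

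## A Proofs

### A.1 Proof of Lemma 2.2

Suppose that $\phi$ has a cutoff $k\le n/2$. Then $T_j\le D_{2j}$ for $j\le k$, and $T_j=(k/j)T_k$ for $j\ge k$. Hence $M_n=K_n$.

Suppose now that $\phi$ is convex. We show that $T_{m-1}\le D_m$ for $2\le m\le n$. Set $Z_i=\phi_i-\phi_m$, $l_i=m-i$ and $i'=m+1-i$. The sums below range over $i\le(m+1)/2$, with weights $\omega_i=1$ if $i<i'$ and $\omega_i=1/2$ if $i=i'$. We have

$$
D_m-T_{m-1}=\sum_i\omega_if(Z_i,Z_{i'}),\qquad f(z,z')=\frac{2(z-z')^2}m-\frac{z^2+z'^2}{m-1}.
$$

By convexity, $\theta_j=Z_j/l_j$ is non-increasing for $j<m$. Hence $Z_{i'}\le\theta_il_{i'}\le Z_i$. Since $f(z,\cdot)$ is non-increasing on $[0,z]$, we get $f(Z_i,Z_{i'})\ge\theta_i^2f(l_i,l_{i'})$.

The quantity

$$
f(l_i,l_{i'})=(m+1-2i)^2\Big(\frac2m-\frac1{2(m-1)}\Big)-\frac{m-1}2
$$

is also non-increasing in $i$. Its weighted sum is the value of $D_m-T_{m-1}$ for the linear discount, namely

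$$
\frac{m^2-1}3-\frac{m(2m-1)}6=\frac{m-2}6\ge0 .
$$

Chebyshev's sum inequality now gives $\sum_i\omega_i\theta_i^2f(l_i,l_{i'})\ge0$. □

### A.2 Proof of Inequality (12)

Substitute $\omega=(1+v)/(1-v)$ in the definition of $g$. Using $1/(1+v)\le1-v/3$ on $[0,1]$, we get

$$
g(\nu)=\int_0^\tau\frac{8v^2\,dv}{(1+v)(1-v)^3}\le\int_0^\tau\frac{8v^2(1-v/3)}{(1-v)^3}\,dv=\frac{8\tau^3}{3(1-\tau)^2}.
$$

Thus $g(\nu)/\nu\le8\tau^3/(3(1-\tau^2))$. We also have $\nu\tau=\tau+2\tau^2+2\tau^3/(1-\tau)$. From $\log(1+\tau^2)\le\tau^2$ and the series of $-\log(1-\tau)$,

$$
\Lambda(\tau)\le\tau+\frac32\tau^2+\frac{\tau^3}{3(1-\tau)} .
$$

Therefore

$$
\nu\tau-\Lambda(\tau)-\frac{g(\nu)}\nu\ge\frac{\tau^2}2+\frac{5\tau^3}{3(1-\tau)}-\frac{8\tau^3}{3(1-\tau^2)}=\frac{\tau^2(7\tau^2-6\tau+3)}{6(1-\tau^2)} .
$$

The quadratic $7\tau^2-6\tau+3$ has negative discriminant, so the last expression is positive. □

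### A.3 The Constants of Table 1

*Measures with a Cutoff* For $m\ge2k$, the quantity $D_m=\frac2m\sum_{i\le k}\phi_i^2$ decreases with $m$. Hence $K_n=K_{2k}$, while $C_\phi(2)^2=\sum_{i\le k}\phi_i^2\ge k\phi_k^2$. For precision and recall, $D_{2k}=\phi_1^2$, so $K_n=\phi_1$ by (2).

*AUC and Spearman's Coefficient* For $\phi_i=n-i$, we have $D_m=(m^2-1)/3$ and $C_\phi(2)^2=nD_n/2$. For Spearman's coefficient, the possible expected utilities form the convex hull of the permutations of $(0,\dots,n-1)$. For small $\varepsilon$, this set contains $\frac{n-1}2(\mathbf 1+\varepsilon\mathbf a)$, which is a multiple of the extremal vector of Section 5.3 with $m=n$. The constant is therefore optimal for this measure too.

*(N)DCG* The discount is convex. For $n/8\le i\le n/4$, the difference $\phi_i-\phi_{n+1-i}$ is of order $1/\log^2n$, which gives the lower bound on $C_\phi(2)$.

We check that $D_m$ is largest at $m=4$, where

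$$
D_4=\tfrac12\Big[\Big(1-\frac1{\log_25}\Big)^2+\Big(\frac1{\log_23}-\frac12\Big)^2\Big]=0.17063\ldots
$$

To three decimals, the values of $D_2,\dots,D_9$ are

$$
0.136,\ 0.167,\ 0.171,\ 0.166,\ 0.160,\ 0.152,\ 0.145,\ 0.138 .
$$

For any positive integer $j\le m/2$ and any $c\le\phi_m$, monotonicity gives $D_m\le\frac1j\sum_{i\le j}(\phi_i-c)^2$. This covers the remaining cases:

- for $10\le m\le15$, the choice $(j,c)=(5,1/4)$ gives $D_m<0.165$;
- for $16\le m\le63$, the choice $(j,c)=(8,1/6)$ gives $D_m<0.154$;
- for $m\ge64$, the choice $(j,c)=(32,0)$ gives $D_m\le\frac1{32}\big(\sum_{i\le8}\phi_i^2+24\phi_9^2\big)<0.141$.

Hence $c_n^*=2\sqrt{D_4}=0.8261\ldots$ for all $n\ge4$. □
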